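\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\p}[1]{\boldsymbol{#1}}
\newcommand{\code}{\mathsf{C}}
\newcommand{\RM}{\mathrm{RM}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Doubly Transitive Codes are Near-Optimal Vector Quantizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we show that symmetry alone makes a linear code a nearly optimal unbiased quantizer for worst-case inputs. Take any doubly transitive binary linear code of length $d$ and dimension $k\ge2$, and let $\Lambda=\log(2d/k)$. Then every gradient in $[-1,1]^d$ has an unbiased estimator that is a signed codeword scaled by $R$, where $R^2=O(d\Lambda^2/k)$. Every point set of the same size needs $R^2=\Omega(d/k)$. In particular, if the code contains the all-ones word, its covering radius is at most $d/2-\Omega(\sqrt{dk}/\Lambda)$, while the sphere-covering bound is $d/2-O(\sqrt{dk})$. For Reed--Muller codes of every order $r\ge3$ we improve the bound to $R^2=O(d\Lambda/k)$, with a constant independent of $r$. Along the way we prove that every doubly transitive code with redundancy $k$ corrects all but a vanishing fraction of $o(k/\Lambda^2)$ random errors, and that the exponent $2$ here is best possible.
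\end{abstract}

\section{Introduction}

When a model is trained by distributed stochastic gradient descent (SGD), every worker sends a gradient to the server in every iteration. Quantization schemes \cite{qsgd,dme} reduce this traffic by replacing the gradient with an unbiased estimate that has a short description. The price is a larger variance, and hence slower convergence.

Gandikota, Kane, Maity and Mazumdar \cite{vqsgd} made this tradeoff geometric. Their scheme, vqSGD, writes the gradient as a convex combination of a fixed point set and sends one point, sampled according to the coefficients. They proved that $\Theta(d/R^2)$ bits are necessary and sufficient, up to an additive $O(\log d)$, for an estimate that is at most $R$ times longer than the input. Their optimal point set is random. To derandomize it they use the first-order Reed--Muller code, which loses a factor of $\log d$. They remark that other linear codes can be substituted, but in their analysis a larger code costs more bits and gives the same variance.

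This leaves a basic question: \emph{which codes turn their bits into accuracy?} The question is hard because a quantizer must serve every input. For inputs with entries $\pm1$ it already asks for a bound on the covering radius. Good average behavior is not enough, as Proposition~\ref{prop:transitive} shows. Even for Reed--Muller codes, the classical upper and lower bounds on the covering radius are far apart.

\paragraph{Our Contribution:}
We show that double transitivity suffices. Let $\code$ be a binary linear code of length $d$ and dimension $k\ge2$, and put
\[
\Lambda:=\log(2d/k)\ge1 .
\]
Let $R(\code)$ be the least factor by which the $\pm1$ codewords and their negatives must be scaled for their convex hull to contain $[-1,1]^d$. Our main result (Theorem~\ref{thm:main}) is that for every doubly transitive code,
\[
\Omega(d/k)\ \le\ R(\code)^2\ \le\ O(d\Lambda^2/k).
\]
Nothing is assumed about the rate, the distance or the dual distance. The class includes Reed--Muller codes, extended primitive BCH codes, all other affine-invariant codes, and the codes of projective spaces. For Reed--Muller codes of any order $r\ge3$, fixed or growing, we prove $R(\code)^2=O(d\Lambda/k)$ (Theorem~\ref{thm:rm}). So the logarithmic overhead of the first-order scheme of \cite{vqsgd} does not get worse at these higher orders.

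If $\code$ contains the all-ones word, its covering radius $\rho$ is at most $d/2-d/(2R(\code))$. Table~\ref{tab:results} lists the resulting bounds.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}
\hline
Code & Earlier lower bound & This work & Upper bound\\
\hline
Any doubly transitive code & $\sqrt{d\,d^\perp}$ \cite{tiet} & $\sqrt{dk}/\Lambda$ & $\sqrt{dk}$\\
\hline
$\RM(r,m)$, fixed $r\ge3$ & $\sqrt d$ \cite{cl,cm} & $m^{(r-1)/2}\sqrt d$ & $m^{r/2}\sqrt d$\\
\hline
$\RM(\beta m,m)$, fixed $0<\beta<1/2$ & $\sqrt{dk}\cdot d^{-\Theta(1)}$ \cite{cl,ews} & $\sqrt{dk/m}$ & $\sqrt{dk}$\\
\hline
\end{tabular}
\caption{Bounds on $d/2-\rho$, up to constant factors, for codes containing the all-ones word. ($d^\perp$: dual distance.)}
\label{tab:results}
\end{table}

The proof goes through the dual code. We first show that if the dual code corrects most of $\ell$ \emph{random} errors, then $R(\code)^2=O(d/\ell)$, which is a guarantee for \emph{every} input. We then measure decoding by the fraction $q(\ell)$ of the variance of the error pattern that the syndrome explains. For doubly transitive codes, $q$ is essentially submultiplicative:
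\[
q(2K\ell)\le 2\,q(\ell)^K .
\]
A counting argument gives $q(L)=\Omega(k/d)$ for some $L=\Theta(k/\Lambda)$. Dividing the number of errors by a large multiple of $\Lambda$ then brings $q$ close to $1$. This also yields a decoding theorem for all doubly transitive codes (Corollary~\ref{cor:errors}).

Our results have two limitations. We do not remove the logarithmic factors, and we do not give fast algorithms for quantizing or decoding.

\paragraph{Organization:}
Sec.~\ref{sec:rel} reviews earlier work and Sec.~\ref{sec:prelim} fixes notation. Sec.~\ref{sec:quant} defines the quantizer of a code and reduces its analysis to random errors. Sec.~\ref{sec:sets} gives the lower bound and proves the two main theorems. Sec.~\ref{sec:errors} derives the consequences for decoding.

\section{Related Work}\label{sec:rel}

The convex hull framework, and the use of codes in it, come from \cite{vqsgd}. Explicit point sets with no logarithmic loss can be built for the purpose: see \cite{kochol} for the ball, and \cite{ps,rs} for coverings of the Hamming cube. Our subject is the behavior of a given code.

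{\bf Covering Radius:} Tiet\"av\"ainen \cite{tiet} proved that $\rho\le d/2-\Omega(\sqrt{d\,d^\perp})$ when the dual distance $d^\perp$ is large. Bazzi \cite{bazzi} improved this for radii that cover almost all words. These bounds are weak when $d^\perp$ is much smaller than $k$. For $\RM(r,m)$ with $r$ fixed, Carlet and Mesnager \cite{cm}, improving on Cohen and Litsyn \cite{cl}, showed that
\[
\rho\le 2^{m-1}-\tfrac{\sqrt{15}}2(1+\sqrt2)^{r-2}\,2^{m/2}+O(m^{r-2}).
\]
Bounds in the other regimes are collected and extended in \cite{ews}.

Our reduction uses the spectrum of a Cayley graph on syndromes, as in \cite{ft,ns}. Its closest relative is decoded quantum interferometry \cite{dqi}, which turns a decoder for the dual code into codewords near a target. Within half the dual distance this recovers Tiet\"av\"ainen's bound \cite{mfgh}. For decoders that sometimes fail, the analysis in \cite{dqi} averages over the target. We need every target, real weights, and decoders that find only most of the errors.

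{\bf Symmetry \& Random Errors:} Doubly transitive codes of constant rate achieve the capacity of the erasure channel \cite{kkmpsu}. Reed--Muller codes of constant rate also do so on the binary symmetric channel \cite{rp,as}, by arguments that use their nested structure. The general passage from erasures to errors in \cite{hss} gives an error rate of order $(k/d)^2$ at redundancy $k$. Similarly, Abbe, Shpilka and Wigderson \cite{asw} showed that Reed--Muller codes of very high rate correct about the square root of the number of errors allowed by capacity. Both works recover the codeword exactly. We recover it only approximately, but within logarithmic factors of capacity.

{\bf Techniques:} The variance decompositions below go back to \cite{es}, and are used for maximal correlations of sums in \cite{dks}. Averaging over projections in Sec.~\ref{sec:rm} is in the spirit of the boosting arguments of \cite{rp,as}.

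\section{Preliminaries}\label{sec:prelim}

We write $\log$ for $\log_2$. From here on all implied constants are absolute. Let $\p1$ be the all-ones vector and $\p e_x$ the standard basis vectors of $\R^d$. The map $\phi(b)=(-1)^b$ is applied to binary vectors coordinatewise.

Let $\code\subseteq\F_2^d$ be a linear code of dimension $k\ge2$. An automorphism of $\code$ is a permutation of the coordinates $[d]$ that preserves $\code$. The code is \emph{transitive} if its automorphisms act transitively on $[d]$. It is \emph{doubly transitive} if they act transitively on ordered pairs of distinct coordinates. The Reed--Muller code $\RM(r,m)$ consists of the evaluations on $\F_2^m$ of the polynomials of degree at most $r$. It has length $2^m$ and dimension $\binom m{\le r}$. It is invariant under affine bijections, hence doubly transitive.

Let $\nu(x)\in\F_2^k$, $x\in[d]$, be the columns of a generator matrix. For a doubly transitive code they are distinct, since otherwise they would all be equal. Let $X_1,X_2,\ldots$ be independent and uniform in $[d]$, and define
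\[
S_\ell:=\sum_{i\le\ell}\nu(X_i)\in\F_2^k,\qquad
\p n_\ell:=\sum_{i\le\ell}\p e_{X_i}\in\R^d,\qquad
\p\mu_\ell:=\E[\p n_\ell\mid S_\ell].
\]
Thus $S_\ell$ is the syndrome of $\ell$ random errors in the dual code. We use two facts repeatedly.
\begin{itemize}
\item If $G$ is a function of $S_L$ and $M\le L$, then $\E[G\mid X_1,\ldots,X_M]$ is a function of $S_M$.
\item Applying an automorphism to all the $X_i$ preserves their law and changes $S_\ell$ by an invertible linear map. Hence it permutes the entries of $\p\mu_\ell$.
\end{itemize}

Suppose $\code$ is doubly transitive. By the second fact, the covariance matrix of $\p\mu_\ell$ is constant on the diagonal and constant off it. It annihilates $\p1$, because the entries of $\p\mu_\ell$ sum to $\ell$. So it is a multiple of $\Cov(\p n_\ell)=\frac\ell d(I-\frac1d\p1\p1^T)$.

\begin{definition}[Explained variance]
For a doubly transitive code and $\ell\ge1$, the number $q(\ell)\in[0,1]$ is defined by $\Cov(\p\mu_\ell)=q(\ell)\Cov(\p n_\ell)$.
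\end{definition}

Taking traces gives
\begin{equation}\label{eq:trace}
\E\|\p n_\ell-\p\mu_\ell\|_2^2\le(1-q(\ell))\,\ell,\qquad
\E\|\p\mu_\ell\|_2^2\le q(\ell)\,\ell+\ell^2/d .
\end{equation}

\begin{lemma}\label{lem:linear}
Let $\code$ be doubly transitive. Every real function $G$ of $S_\ell$ satisfies
\[
\ell\,\Var(\E[G\mid X_1])\le q(\ell)\Var(G).
\]
Equality holds for $G=\langle\p f,\p\mu_\ell\rangle$ with any $\p f\in\R^d$.
\end{lemma}
\begin{proof}
Let $g_x=\E[G\mid X_1=x]$ and $V=\ell\Var(g_{X_1})=\Var\langle\p g,\p n_\ell\rangle$. Since $G$ is symmetric in the $X_i$ and is a function of $S_\ell$,
\[
V=\Cov(G,\langle\p g,\p n_\ell\rangle)=\Cov(G,\langle\p g,\p\mu_\ell\rangle)\le\sqrt{\Var(G)\,q(\ell)V}.
\]
This is the inequality. Now let $G=\langle\p f,\p\mu_\ell\rangle$ and $V'=\Var\langle\p f,\p n_\ell\rangle$. Then
\[
q(\ell)V'=\Var(G)=\Cov(G,\langle\p f,\p n_\ell\rangle)=\Cov(\langle\p g,\p n_\ell\rangle,\langle\p f,\p n_\ell\rangle)\le\sqrt{VV'} .
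\]
Hence $V\ge q(\ell)^2V'=q(\ell)\Var(G)$.
\end{proof}

\section{Quantization Scheme}\label{sec:quant}

We quantize gradients that are bounded in $\ell_\infty$. Suppose that a finite set $C\subset\R^d$ satisfies
\begin{equation}\label{cond:hull}
[-1,1]^d\subseteq\conv(C)\subseteq[-R,R]^d .
\end{equation}
As in \cite{vqsgd}, write $\p v\in[-1,1]^d$ as a convex combination of $C$, and let $Q_C(\p v)$ be a point of $C$ drawn according to the coefficients. It is unbiased, takes $\lceil\log|C|\rceil$ bits to send, and has variance at most $R^2$ in each coordinate. For a code, define
\[
\|\p y\|_\code:=\max_{c\in\code}|\langle\p y,\phi(c)\rangle|,\qquad
R(\code):=\sup_{\p y\ne\p0}\frac{\|\p y\|_1}{\|\p y\|_\code}.
\]

\begin{lemma}\label{lem:hull}
If $R=R(\code)$ is finite, then $C=\{\pm R\,\phi(c):c\in\code\}$ satisfies Condition~\eqref{cond:hull}, and $Q_C$ uses at most $k+1$ bits. If $\code$ contains the all-ones word, then $\rho\le d/2-d/(2R)$. If the columns $\nu(x)$ are distinct, then $R\le\sqrt d$.
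\end{lemma}
\begin{proof}
The support functions of the cube and of $\conv(C)$ are $\|\p y\|_1$ and $R\|\p y\|_\code$, which gives the first claim. For the second, take $\p y=\phi(z)$ and use $\langle\phi(z),\phi(c)\rangle=d-2\,\mathrm{dist}(z,c)$. For the third, a uniform codeword has $\E\langle\p y,\phi(c)\rangle^2=\|\p y\|_2^2\ge\|\p y\|_1^2/d$.
\end{proof}

\begin{remark}
The Euclidean setting of \cite{vqsgd} follows by a standard device \cite{lv}. By Kashin's theorem \cite{kashin}, there are an absolute constant $\kappa>0$ and a subspace $W\subset\R^d$ of dimension $\lfloor d/2\rfloor$ on which $\|\p y\|_1\ge\kappa\sqrt d\,\|\p y\|_2$. Project $C$ orthogonally to $W$ and divide by $\kappa\sqrt d$. The convex hull of the result contains the unit ball of $W$ and lies in the ball of radius $R/\kappa$.
\end{remark}

The next theorem bounds $R(\code)$ using only the average behavior of the dual code.

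\begin{theorem}\label{thm:transfer}
Let $\code$ be transitive and $1\le\ell\le d/2$. If $\E\|\p n_\ell-\p\mu_\ell\|_2^2\le\ell/40$, then $R(\code)\le3\sqrt{d/\ell}$.
\end{theorem}
\begin{proof}
Fix $\p y\in\R^d$. Define an operator on functions $\psi:\F_2^k\to\mathbb C$ by $(A\psi)(s)=\sum_xy_x\psi(s+\nu(x))$. The characters are an orthogonal eigenbasis, with eigenvalues $\langle\p y,\phi(c)\rangle$. So $\|A\|=\|\p y\|_\code$.

Let $a,b\ge0$ be functions on $\F_2^k$, and let $\alpha,\beta$ be functions of modulus one. We claim that
\begin{equation}\label{eq:cake}
\Big|\sum_{s,x}y_x\,\alpha(s)\,\beta(s+\nu(x))\min\{a(s),b(s+\nu(x))\}\Big|\le\|\p y\|_\code\sqrt{\|a\|_1\|b\|_1}.
\end{equation}
Write the minimum as $\int_0^\infty1_{\{a(s)>t\}}1_{\{b(s+\nu(x))>t\}}\,dt$. For each $t$, the sum is at most $\|A\|\sqrt{|\{a>t\}|\,|\{b>t\}|}$ in modulus. Integrating and applying Cauchy--Schwarz proves \eqref{eq:cake}. We now choose the four functions.

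\emph{A good step.} For $0\le M\le\ell$, let $\p z_M=\E[\p\mu_\ell\mid X_1,\ldots,X_M]+\frac Md\p1$, which is a function of $S_M$. The vectors
\[
\p\delta_M:=\p e_{X_M}-(\p z_M-\p z_{M-1})
\]
are the increments of the Doob martingale of $\p n_\ell-\p\mu_\ell$. So $\sum_M\E\|\p\delta_M\|_2^2\le\ell/40$. Fix $M>\ell/2$ with $\E\|\p\delta_M\|_2^2\le1/20$.

\emph{Weights.} Let $P_j$ be the law of $S_j$. Take $a=P_{M-1}$ and $b=\frac dMP_M$. By Bayes' rule, $\mu_M(x)=a(S_M+\nu(x))/b(S_M)$. Put $\omega=\min\{1,1/\mu_M(X_M)\}$. Then the sum in \eqref{eq:cake} equals
\begin{equation}\label{eq:sum}
\sum_xy_x\,\E\big[\alpha(S_{M-1})\,\beta(S_M)\,\omega\mid X_M=x\big].
\end{equation}
Given $S_M$, the point $X_M$ has law $\p\mu_M/M$. By Jensen's inequality and a count of the colliding pairs,
\[
\E[1-\omega]=\frac1M\,\E\sum_x(\mu_M(x)-1)_+\le\frac1M\,\E\sum_x(n_M(x)-1)_+\le\frac1{Md}\binom M2\le\frac14 .
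\]

\emph{Phases.} Draw $\p\theta\in\R^d$ independently of the $X_i$, with independent entries. Take $\theta_x=0$ if $y_x\ge0$, and $\theta_x$ uniform in $\{\pi,-\pi\}$ otherwise. Let $\alpha=e^{-i\langle\p\theta,\p z_{M-1}\rangle}$ and $\beta=e^{i\langle\p\theta,\p z_M\rangle}$. Since $y_xe^{i\theta_x}=|y_x|$, the real part of \eqref{eq:sum} is
\[
\sum_x|y_x|\,\E\big[\omega\cos\langle\p\theta,\p\delta_M\rangle\mid X_M=x\big].
\]
We have $\omega\cos t\ge\omega-t^2/2$ and $\E_{\p\theta}\langle\p\theta,\p\delta_M\rangle^2\le\pi^2\|\p\delta_M\|_2^2$. By transitivity, the conditional means of $\omega$ and $\|\p\delta_M\|_2^2$ given $X_M=x$ do not depend on $x$. So the average over $\p\theta$ of the real part is at least $(1-\frac14-\frac{\pi^2}{40})\|\p y\|_1\ge\frac12\|\p y\|_1$.

Finally, $\|a\|_1\|b\|_1=d/M\le2d/\ell$. Therefore \eqref{eq:cake} gives $\|\p y\|_1\le2\sqrt{2d/\ell}\,\|\p y\|_\code$.
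\end{proof}

\section{Point Sets from Codes and Lower Bounds}\label{sec:sets}

We begin with two limits on what can be achieved. The first is the $\ell_\infty$ form of the lower bound in \cite{vqsgd}.

\begin{proposition}\label{prop:lb}
Any set $C$ satisfying Condition~\eqref{cond:hull} has $|C|\ge\exp(d/(2R^2))$.
\end{proposition}
\begin{proof}
Every $\p y\in\{\pm1\}^d$ has $\langle\p y,\p c\rangle\ge d$ for some $\p c\in C$. By Hoeffding's inequality, a fixed $\p c$ serves at most an $\exp(-d/(2R^2))$ fraction of these vectors.
\end{proof}

The same count gives the sphere-covering bound $d/2-\rho=O(\sqrt{dk})$. The second limit comes from the inner product function. It shows that a transitive code can spend $\sqrt d$ bits and do no better than the first-order Reed--Muller code.

\begin{proposition}\label{prop:transitive}
For $d=4^a$ there is a transitive code with distinct columns and $k=\sqrt d+a$ such that $R(\code)^2=d$, although $\E\|\p y\|_\code=\Omega(\sqrt{dk})$ for a uniform $\p y\in\{\pm1\}^d$.
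\end{proposition}
\begin{proof}
Index the coordinates by $(x,x')\in\F_2^a\times\F_2^a$. The codewords are $g(x)+\langle b,x'\rangle$, where $g$ is an arbitrary Boolean function and $b\in\F_2^a$. The columns are distinct, and translations act transitively. For $y_{x,x'}=(-1)^{\langle x,x'\rangle}$, only $x=b$ contributes to $\langle\p y,\phi(c)\rangle$, so $\|\p y\|_\code=\sqrt d$. With Lemma~\ref{lem:hull} this gives $R(\code)=\sqrt d$. For a uniform $\p y$, taking $b=0$ and the best $g$ gives $\sum_x|\sum_{x'}y_{x,x'}|$, whose mean is $\Omega(d^{3/4})$.
\end{proof}

\subsection{Doubly Transitive Codes}

\begin{theorem}\label{thm:main}
Every doubly transitive binary linear code of length $d$ and dimension $k\ge2$ satisfies
\[
1-q(\ell)=O(\ell\Lambda^2/k)\quad\text{for all }\ell\ge1,\qquad\text{and}\qquad R(\code)^2=O(d\Lambda^2/k).
\]
If the code contains the all-ones word, then $\rho\le d/2-\Omega(\sqrt{dk}/\Lambda)$.
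\end{theorem}

The proof of Theorem~\ref{thm:main} needs two lemmas. The first amplifies a small value of $q$.

\begin{lemma}\label{lem:amplify}
Let $\code$ be doubly transitive. For positive integers with $2K\ell\le L$, we have $q(L)\le2\,q(\ell)^K$. Consequently, for all $\ell,L\ge1$ with $q(L)>0$,
\[
1-q(\ell)\le\frac{4\ell}L\ln\frac2{q(L)} .
\]
\end{lemma}
\begin{proof}
We may assume $q(L)>0$. Take a function $G$ of $S_L$ with variance $1$ that attains equality in Lemma~\ref{lem:linear}. Let $G_M=\E[G\mid X_1,\ldots,X_M]$, and let $D_M=\E(G_{M+1}-G_M)^2$ for $0\le M<L$. Then $D_0=q(L)/L$ and $\sum_MD_M=1$.

By the symmetry of $G$, the variable $\E[G_{M+2}-G_{M+1}\mid X_2,\ldots,X_{M+2}]$ has the same law as $G_{M+1}-G_M$. So $D_M\le D_{M+1}$ by Jensen's inequality. In particular, $D_M\le1/(L-M)\le2/L$ for $M\le L/2$.

Now fix $X_1,\ldots,X_M$. Then $G_{M+\ell}$ is a function of $\nu(X_{M+1})+\cdots+\nu(X_{M+\ell})$, so Lemma~\ref{lem:linear} applies to it. Averaging over $X_1,\ldots,X_M$ gives, for $M+\ell<L$,
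\[
\ell D_M\le q(\ell)\,(D_M+\cdots+D_{M+\ell-1})\le q(\ell)\,\ell D_{M+\ell}.
\]
Using this for $M=0,\ell,\ldots,(K-1)\ell$, we get $q(L)/L\le q(\ell)^KD_{K\ell}\le2q(\ell)^K/L$.

The second claim is trivial if $\ell>L/2$. Otherwise take $K=\lfloor L/(2\ell)\rfloor\ge L/(4\ell)$. Then $q(\ell)\ge(q(L)/2)^{1/K}\ge1-\frac1K\ln\frac2{q(L)}$.
\end{proof}

The second lemma supplies the small value.

\begin{lemma}\label{lem:weak}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let $\code$ be doubly transitive, and suppose that $L:=\lfloor c_0k/\Lambda\rfloor\ge1$. If the columns indexed by $U\subseteq[d]$ span a space of dimension at most $k/2$, then $q(L)\ge|U|/(32d)$.
\end{lemma}
\begin{proof}
Let $V_0$ be the span of these columns and $u=|U|/d$. For $s\in\F_2^k$, let $w(s)$ be the least number of columns whose sum is congruent to $s$ modulo $V_0$. Put $W_t=\E\,w(S_t)$ and $T=\lfloor k/4\rfloor$. We take $c_0\le1/128$, so that $k\ge128$. We first show that $W_T\ge4L$.

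A subspace $V\subseteq\F_2^k$ contains $\nu(x)$ for at most a $\dim V/k$ fraction of the $x$. To see this, apply a uniformly random automorphism to a set of $k$ coordinates with independent columns. The image again has independent columns, so at most $\dim V$ of them lie in $V$. Each coordinate belongs to the image with probability $k/d$.

Generate $X_t$ by drawing two independent uniform points $X_t^0,X_t^1$ and keeping one at random. Let $V_t$ be spanned by $V_{t-1}$ and $\nu(X_t^0)+\nu(X_t^1)$. If $V_t=V_{t-1}$, then $\nu(X_t^1)$ lies in the span of $V_{t-1}$ and $\nu(X_t^0)$. For $t\le T$ this span has dimension at most $3k/4$. So $\dim(V_T/V_0)$ has mean at least $T/4$. It is at most $T$, and is therefore at least $T/8$ with probability at least $1/7$. Given the pairs, $S_T$ is uniform on $|V_T/V_0|$ classes modulo $V_0$.

At most $(ed/j)^j$ classes have $w\le j$. Take $j=\epsilon k/\Lambda$ for a small absolute constant $\epsilon>0$. Then
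\[
j\log(ed/j)\le\epsilon k\,(2+\log(e/\epsilon))\le k/128\le T/8-1 .
\]
Hence $\Pr[w(S_T)>j]\ge1/14$. This gives $W_T\ge4L$ once $c_0\le\epsilon/56$.

Let $B=2L$ and $\gamma_t=W_t-W_{t-1}\le1$. Then $\sum_{B<t\le T}\gamma_t\ge B$, whereas $\sum_{t>B}(B/t)^2<B$. So some $t>B$ has $\gamma_t\ge(B/t)^2$. Consider $G=w(S_t)$. Deleting one $X_i$ changes $G$ by at most $1$, so $\Var(G)\le t$ by the Efron--Stein inequality. For $x\in U$ we have $\E[G\mid X_1=x]=W_{t-1}$, so $\Var(\E[G\mid X_1])\ge u\gamma_t^2$. Lemma~\ref{lem:linear} now gives $q(t)\ge u(B/t)^4$.

Let $K=\lfloor t/B\rfloor\ge1$. Then $2KL\le t$ and $t/B\le2^K$. By Lemma~\ref{lem:amplify}, $q(L)^K\ge\frac u2\,2^{-4K}$. Therefore $q(L)\ge u/32$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $c_0k/\Lambda<1$, the bound on $1-q(\ell)$ is trivial. Otherwise apply Lemma~\ref{lem:weak} to any set of $\lfloor k/2\rfloor\ge k/3$ coordinates. This gives $q(L)\ge k/(96d)$ with $L\ge c_0k/(2\Lambda)$. By Lemma~\ref{lem:amplify},
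\[
1-q(\ell)\le\frac{8\ell\Lambda}{c_0k}\ln\frac{192d}k\le\frac{48}{c_0}\cdot\frac{\ell\Lambda^2}k .
\]
Now let $\ell=\lfloor c_0k/(1920\Lambda^2)\rfloor\le d/2$. If $\ell\ge1$, then \eqref{eq:trace} and Theorem~\ref{thm:transfer} give $R(\code)^2\le9d/\ell=O(d\Lambda^2/k)$. If $\ell=0$, then $k=O(\Lambda^2)$, and the bound $R(\code)^2\le d$ of Lemma~\ref{lem:hull} suffices. The bound on $\rho$ follows from the same lemma.
\end{proof}

\subsection{Reed--Muller Codes}\label{sec:rm}

For Reed--Muller codes, the larger symmetry group saves a factor of $\Lambda$.

\begin{theorem}\label{thm:rm}
For all $3\le r\le m$, the code $\code=\RM(r,m)$ satisfies
\[
1-q(\ell)=O(\ell\Lambda/k)\quad\text{for all }\ell\ge1,\qquad R(\code)^2=O(d\Lambda/k),\qquad \rho\le\frac d2-\Omega\Big(\sqrt{dk/\Lambda}\Big).
\]
The constants do not depend on $r$ or $m$.
\end{theorem}

To prove Theorem~\ref{thm:rm}, we use the following spectral bound for random projections.

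\begin{lemma}\label{lem:project}
Let $h$ be a real function on $\F_2^{L\times n_0}$, and let $n_1\ge n_0$. For $Y\in\F_2^{L\times n_1}$ put $\bar h(Y)=\E_\Pi\,h(Y\Pi)$, where $\Pi$ is a uniform $n_1\times n_0$ matrix of rank $n_0$. Under uniform inputs, $\E\bar h=\E h$ and $\Var(\bar h)\le2^{n_0-n_1}\Var(h)$.
\end{lemma}
\begin{proof}
Write $\chi_A(Y)=(-1)^{\mathrm{tr}(A^TY)}$, so that $\chi_A(Y\Pi)=\chi_{A\Pi^T}(Y)$. The matrix $A\Pi^T$ is uniform among the $L\times n_1$ matrices with the same column space as $A$. There are $g_j(n)=\prod_{i=0}^{j-1}(2^n-2^i)$ matrices of size $L\times n$ with a given column space of dimension $j$. So the Fourier weight of $\bar h$ on a column space $V$ of dimension $j\le n_0$ is
\[
\frac1{g_j(n_1)}\Big(\sum_{\mathrm{col}(A)=V}\hat h(A)\Big)^2\le\frac{g_j(n_0)}{g_j(n_1)}\sum_{\mathrm{col}(A)=V}\hat h(A)^2 .
\]
The ratio is at most $2^{n_0-n_1}$ for $j\ge1$. Summing over $V\ne0$ proves the lemma.
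\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rm}]
By adjusting constants, we may assume that $m$ is larger than an absolute constant. It suffices to find one $\ell=\Omega(k/\Lambda)$ with $q(\ell)\ge1/5$. Lemma~\ref{lem:amplify} then gives the first claim, and the others follow as in the proof of Theorem~\ref{thm:main}.

\paragraph{Parameters:}
Let $k_n=\binom n{\le r}$ and write $k_{n-1}=(1-\tau_n)k_n$. Here $\tau_n$ is the probability that a uniform subset of $[n]$ of size at most $r$ contains $n$, and $n\tau_n$ is its average size. Comparing the sizes $i$ and $\min\{r,n\}-i$ gives the lower bound in
\begin{equation}\label{eq:tau}
\tfrac12\min\{r/n,1\}\le\tau_n\le\min\{r/n,\tfrac12\}.
\end{equation}
The upper bound holds because sizes are at most $r$ and deleting $n$ is injective.

Let $J$ be a large absolute constant, fixed below. Let $m_0$ be the largest integer with $m_0+4\lceil2m_0/r\rceil+J\le m$. Put $a=\lceil2m_0/r\rceil\le m_0$ and $\Delta=m-m_0$. Then $4a+J\le\Delta\le4a+J+5$, so $m_0$ is large. From \eqref{eq:tau},
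\[
k_{m_0-a}\le k_{m_0}/2,\qquad k_{m_0}\ge k\exp\big(-2\Delta\min\{r/m_0,1\}\big)=\Omega(k).
\]
For the first bound, use $\tau_{m_0}=1/2$ if $r\ge m_0$, and otherwise $\tau_n\ge r/(2m_0)$ for $n\le m_0$. Also $\Lambda_0:=\log(2^{m_0+1}/k_{m_0})\le\Lambda$, since $k_n\le2k_{n-1}$.

Apply Lemma~\ref{lem:weak} to $\RM(r,m_0)$, with $U$ a subspace of codimension $a$. Its columns span a space of dimension $k_{m_0-a}$. Let $L=\lfloor c_0k_{m_0}/\Lambda_0\rfloor$, and let $q_0$ be the value of $q(L)$ for this shorter code. Then
\[
q_0\ge2^{-a-5},\qquad L=\Omega(k/\Lambda),\qquad L\le2^{m_0}.
\]
Because $r\ge3$, we also have $L\ge c_0m_0^2/7$. Hence, for a small absolute constant $\eta$ that does not depend on $J$, the integer $\ell=\lfloor\eta L\rfloor\ge1$ satisfies
\begin{equation}\label{eq:ell}
\ell\le L/32,\qquad \ell\,(a+3)^2\le L^2/1024 .
\end{equation}
Since $2^{-\Delta}q_0^{-4}\le2^{20-J}$, we can fix $J$ so that
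\begin{equation}\label{eq:J}
144\cdot2^{-\Delta}q_0^{-4}L\le\ell .
\end{equation}

\paragraph{A statistic of one hyperplane:}
In the shorter code, let $v_i=(-1)^{X_{i,1}}$ and $G=\E[\sum_{i\le L}v_i\mid S_L]/\sqrt{q_0L}$. Then $\E G^2=1$, and $\E G^4\le3/q_0^2$ by Jensen's inequality. The function $H(\p v)=\E[G\mid\p v]$ on $\{\pm1\}^L$ is symmetric. So
\[
H(\p v)=\sum_{I\subseteq[L]}h_{|I|}\,v_I,\qquad v_I:=\prod_{i\in I}v_i,\qquad h_1=\sqrt{q_0/L}.
\]

From now on $X_i\in\F_2^m$, and syndromes refer to $\RM(r,m)$. For $\xi\in\F_2^m\setminus\{0\}$, let $v^\xi_i=(-1)^{\langle\xi,X_i\rangle}$. We claim that there is a function $G_\xi$ of $S_L$ with
\begin{equation}\label{eq:boost}
\E\big(G_\xi-H(\p v^\xi)\big)^2\le2^{-\Delta}.
\end{equation}
After a linear change of variables, $\langle\xi,x\rangle$ is the first coordinate of $x$. Write the matrix with rows $X_1,\ldots,X_L$ as $(Y_0,Y)$, where $Y_0$ is the first column. Regard $G$ as a function of an $L\times m_0$ matrix, and put $G_\xi=\E_\Pi\,G(Y_0,Y\Pi)$. Composing a polynomial with a linear map does not raise its degree, so $G_\xi$ is a function of $S_L$. Lemma~\ref{lem:project}, applied for each fixed $Y_0$ with $n_0=m_0-1$ and $n_1=m-1$, gives \eqref{eq:boost}.

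\paragraph{Shifting the degree:}
We next modify $H$ so that its linear coefficients dominate in $\ell_4$. Let $b_j=\binom Lj^{1/2}|h_j|\le1$, so $b_1=\sqrt{q_0}$. Choose $j\ge1$ maximizing $2^{-j}b_j$. Then $2^{j-1}b_1\le b_j\le1$, so $j\le a+3$. By \eqref{eq:ell}, $j+\ell\le L/16$. For $0\le i<\ell$, the bound $b_{j+i}\le2^ib_j$ gives
\[
\frac{h_{j+i}^2}{h_j^2}\le\prod_{t=1}^i\frac{4(j+t)}{L-j-t+1}\le\prod_{t=1}^i\frac{8(j+t)}L .
\]
We have $(j+t)^2/t\le2(j^2+\ell)$ for $1\le t\le\ell$. Using \eqref{eq:ell} again,
\begin{equation}\label{eq:decay}
\binom\ell{i+1}\frac{h_{j+i}^4}{h_j^4}\le\ell\prod_{t=1}^i\frac{64\,\ell\,(j+t)^2}{tL^2}\le\ell\,4^{-i}.
\end{equation}

Split a point of $\{\pm1\}^L$ as $(\p v,\p v')$, where $\p v$ now has $\ell$ entries. Define
\[
P(\p v')=\binom{L-\ell}{j-1}^{-1/2}\sum_{|I|=j-1}v'_I,\qquad
H'(\p v)=\E_{\p v'}\big[H(\p v,\p v')P(\p v')\big],\qquad
\zeta=\binom{L-\ell}{j-1}^{1/2}h_j .
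\]
Then $\E P^2=1$, and
\[
\psi(\p v):=\frac{H'(\p v)-\E H'}\zeta=\sum_{\emptyset\ne I\subseteq[\ell]}\frac{h_{j-1+|I|}}{h_j}\,v_I .
\]
Since $\binom Lj\le L\binom L{j-1}\le L\,2^{j-1}\binom{L-\ell}{j-1}$ and $b_j^2\ge4^{j-1}q_0$, we have $\zeta^2\ge q_0/L$. Cauchy--Schwarz and Jensen give $\E H'^4\le\E H^4\le3/q_0^2$. Together with \eqref{eq:decay}, this yields
\begin{equation}\label{eq:psi}
\hat\psi(\{i\})=1,\qquad\sum_I\hat\psi(I)^4\le2\ell,\qquad\E\psi^4\le48L^2/q_0^4 .
\end{equation}

Put $\psi_\xi=\psi(v_1^\xi,\ldots,v_\ell^\xi)$ and
\[
\tilde\psi_\xi=\frac1\zeta\Big(\E\big[G_\xi\,P(v^\xi_{\ell+1},\ldots,v^\xi_L)\mid X_1,\ldots,X_\ell\big]-\E H'\Big).
\]
Then $\tilde\psi_\xi$ is a function of $S_\ell$. By Cauchy--Schwarz, \eqref{eq:boost} and \eqref{eq:J},
\[
\E(\tilde\psi_\xi-\psi_\xi)^2\le2^{-\Delta}L/q_0\le\ell/144 .
\]

\paragraph{Fourier inversion:}
Define $\p F\in\R^d$ by $F(x)=\frac1d\sum_{\xi\ne0}\psi_\xi\,(-1)^{\langle\xi,x\rangle}$. Define $\tilde{\p F}$ from the $\tilde\psi_\xi$ in the same way. By Parseval's identity and \eqref{eq:psi},
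\[
\E\|\p F-\tilde{\p F}\|_2^2\le\ell/144,\qquad\E\langle\p F,\p n_\ell\rangle=(1-1/d)\,\ell .
\]
Also $\|\p F\|_4^4=d^{-3}\sum\psi_{\xi_1}\psi_{\xi_2}\psi_{\xi_3}\psi_{\xi_4}$, where the sum is over nonzero $\xi_1,\ldots,\xi_4$ that add to $0$. If $\xi_1,\xi_2,\xi_3$ are linearly independent, the term has mean $\sum_I\hat\psi(I)^4$. Otherwise two of them are equal. There are at most $3d^2$ such terms, each with mean at most $\E\psi^4$. By \eqref{eq:psi}, \eqref{eq:J} and $L/d\le2^{-\Delta}$,
\[
\E\|\p F\|_4^4\le2\ell+\frac{144L^2}{q_0^4\,d}\le3\ell .
\]

Since $\tilde{\p F}$ is a function of $S_\ell$, we have $\E\langle\tilde{\p F},\p n_\ell-\p\mu_\ell\rangle=0$. By \eqref{eq:trace} and Cauchy--Schwarz,
\[
\E\langle\p F,\p\mu_\ell\rangle=\E\langle\p F,\p n_\ell\rangle-\E\langle\p F-\tilde{\p F},\p n_\ell-\p\mu_\ell\rangle\ge\Big(1-\frac1d-\frac1{12}\Big)\ell\ge0.9\,\ell .
\]
The vector $\p\mu_\ell$ is nonnegative with sum $\ell$. So H\"older's inequality gives
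\[
0.9\,\ell\le\big(\E\|\p F\|_4^4\big)^{1/4}\big(\E\|\p\mu_\ell\|_2^2\big)^{1/4}\ell^{1/2}.
\]
Therefore $\E\|\p\mu_\ell\|_2^2\ge0.21\,\ell$. Finally $\ell/d\le2^{-\Delta}\le1/144$, so \eqref{eq:trace} gives $q(\ell)\ge1/5$.
\end{proof}

\begin{remark}
The bound $R(\code)^2=O(d\Lambda/k)$ also holds for $r=1$ by Lemma~\ref{lem:hull}. There it is tight, because of bent functions. Our method does not give it for $r=2$, for the reason shown in Proposition~\ref{prop:tight}.
\end{remark}

\section{Decoding Random Errors}\label{sec:errors}

The bounds on $q$ are statements about the dual code. Suppose that a codeword is corrupted by flipping $\ell$ positions, chosen uniformly and independently. With redundancy $k$, the Shannon limit is $\ell=\Theta(k/\Lambda)$.

\begin{corollary}\label{cor:errors}
Every doubly transitive binary linear code of length $d$ and redundancy $k\ge2$ has a decoder whose output differs from the transmitted word in $O(\ell^2\Lambda^2/k)$ positions in expectation. For $\RM(m-r-1,m)$ with $3\le r<m$, the bound is $O(\ell^2\Lambda/k)$.
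\end{corollary}
\begin{proof}
Let $\code$ be the dual code, which has the same automorphisms. The syndrome of the received word is $S_\ell$, and the error vector is $\p n_\ell$ modulo $2$. Round each entry of $\p\mu_\ell$ to the nearest integer and reduce modulo $2$. Each wrong entry contributes at least $1/4$ to $\|\p n_\ell-\p\mu_\ell\|_2^2$. Now apply \eqref{eq:trace} and Theorems~\ref{thm:main} and~\ref{thm:rm}.
\end{proof}

So at every rate, these Reed--Muller codes remove $99\%$ of the errors up to a constant fraction of the Shannon limit. For general doubly transitive codes, the extra factor $\Lambda$ is necessary.

\begin{proposition}\label{prop:tight}
For $\code=\RM(2,m)$ we have $k=\Theta(\Lambda^2)$ and $q(4)\le1/2$. Hence $\Lambda^2$ cannot be replaced by $o(\Lambda^2)$ in the bound on $1-q(\ell)$ in Theorem~\ref{thm:main}, or in Corollary~\ref{cor:errors}.
\end{proposition}
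\begin{proof}
Let $Z=X_1+\cdots+X_4$ and $X_i'=X_i+Z$. This map is an involution, so it preserves the uniform law. If $f$ is quadratic, then $g(x)=f(x+Z)+f(x)$ is affine, and $\sum_ig(X_i)=g(Z)+g(0)=0$. So the map also preserves $S_4$.

Let $\p n_4'$ count the points $X_i'$. Then $\p\mu_4=\E[(\p n_4+\p n_4')/2\mid S_4]$. Each $X_i'$ is independent of each $X_j$, so $\p n_4$ and $\p n_4'$ are uncorrelated. This gives $q(4)\le1/2$. The eight points are distinct with probability $1-o(1)$, and no decoder can tell the two error patterns apart. So every decoder errs in at least $4-o(1)$ positions in expectation, for a uniformly random codeword.
\end{proof}

\section{Conclusion}

We showed that every doubly transitive code of dimension at least $2$ gives a vqSGD point set whose squared radius is optimal up to a factor $O(\Lambda^2)$. For Reed--Muller codes of order at least $3$, the factor is $O(\Lambda)$. For codes in these classes that contain the all-ones word, this determines the gap between $d/2$ and the covering radius up to factors of $O(\Lambda)$ and $O(\sqrt\Lambda)$.

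The factor $\Lambda^2$ is necessary for decoding. For quantization we only know that $\Lambda$ is necessary, and closing this gap needs an argument that avoids decoding. We also do not know whether Reed--Muller codes of fixed order $r\ge2$ meet the lower bound of Proposition~\ref{prop:lb} up to a constant, or whether their quantizers can be sampled in time polynomial in $d$.

\end{document}
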